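# Exact continuous relaxations by generalized conjugacy and the Ma–Trudinger–Wang condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CEL0 penalty, quadratic envelopes and $\ell_0$ Bregman relaxations (B-rex) are all biconjugates of a penalty with respect to a coupling $c(x,z)$. We determine the couplings for which this construction gives exact relaxations. Under the usual twist and convexity assumptions of optimal transport, the biconjugate of every lower semicontinuous penalty is exact, for every data term less curved than $c$, if and only if $c$ satisfies the weak Ma–Trudinger–Wang condition. This is the fourth-order inequality that governs the regularity of optimal transport maps. When it holds, the biconjugate is the tightest exact relaxation. When it fails at one point, biconjugation creates a new local minimizer for some penalty $\lambda_0\|Wx-d\|_0$, and so does every nearby relaxation. We also show that a tightest exact relaxation exists in either case and solves an obstacle problem. As applications, we extend B-rex to arbitrary penalties, classify separable couplings, and construct exact relaxations for Kullback–Leibler and logistic data terms that do not depend on the observations.

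**Keywords:** $\ell_0$ regularization, exact relaxations, generalized conjugacy, Bregman distances, Ma–Trudinger–Wang condition, obstacle problems.

## 1 Introduction

Sparse estimation in imaging, statistics and learning leads to the minimization of criteria
$$J_0(x):=H(x)+g(x),\qquad x\in X\subseteq\mathbb R^N,\tag{1}$$
with a continuous data term $H$ and a lower semicontinuous (l.s.c.) penalty $g$. In the model case, $H(x)=F_y(Ax)+\frac{\lambda_2}{2}\|x\|^2$ and $g=\lambda_0\|\cdot\|_0$. Many penalties of interest are not separable. Examples are $\lambda_0\|Wx-d\|_0$, group sparsity, the rank, and cardinality constraints.

One way to handle the discontinuity of $g$ is to replace it by a continuous $\Phi\le g$ such that $J_\Phi:=H+\Phi$ satisfies
$$\operatorname{argmin}J_\Phi=\operatorname{argmin}J_0,\tag{P1}$$
$$\hat x\text{ is a local minimizer of }J_\Phi\ \Longrightarrow\ \hat x\text{ is a local minimizer of }J_0.\tag{P2}$$
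The main examples of such *exact* relaxations come from one construction. Given a coupling $c:X\times Z\to\mathbb R$, one takes the biconjugate
$$g^{cc}(x):=\sup\{\alpha-c(x,z):\ \alpha\in\mathbb R,\ z\in Z,\ \alpha-c(\cdot,z)\le g\}.\tag{2}$$
The coupling sets the geometry of the relaxation, and one would like to adapt it freely to the data term. In this paper we ask which couplings are allowed.

**Related works.** For least squares, Soubies, Blanc-Féraud and Aubert introduced the CEL0 penalty [1] and identified it as the lower limit of a class of separable exact penalties [2]. Carlsson [3] recognized it as the biconjugate for $c(x,z)=\frac\gamma2\|x-z\|^2$. He proved that this *quadratic envelope* is exact for general penalties when $\gamma>\|A\|^2$.

Essafri, Calatroni and Soubies [4] treated non-quadratic data terms by taking for $c$ a separable Bregman distance. They noted that the resulting B-rex penalty is a double $c$-transform in the sense of optimal transport. They also reported that the conjugacy arguments of [3] did not extend readily beyond the quadratic case. Their exactness proof uses instead an explicit formula, which is specific to the $\ell_0$ pseudo-norm. The later works [5, 6] study the landscape and the regularization path in the same setting.

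Generalized conjugacy is classical [7, Section 11.L]. Non-quadratic couplings have been used to represent $\|\cdot\|_0$ [8], to obtain exact penalization results [9], and to design descent methods [10, 11]. We know of no earlier characterization of the couplings that ensure (P2).

The answer involves a condition introduced by Ma, Trudinger and Wang [12, 13] to prove smoothness of optimal transport maps. Loeper [14] showed that it is necessary for this regularity and equivalent to a maximum principle; see also [15] and [16, Chapter 12]. A stronger condition, non-negative cross-curvature, is stable under products [17], has a derivative-free form [18], and yields convergence rates for descent methods [11].

**Contributions and outline.** Our main result, Theorem 5, is the equivalence
$$g^{cc}\text{ is exact for every penalty }g\quad\Longleftrightarrow\quad c\text{ satisfies the weak Ma–Trudinger–Wang condition}.$$
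Sufficiency follows from Loeper's maximum principle by a short argument. Necessity needs a new construction. Loeper's counterexample is a function equal to its own biconjugate, so relaxing it creates no minimizer. We must produce a local minimizer at a point where $g^{cc}<g$.

Section 2 shows that every penalty has a tightest exact relaxation, which removes the most local minimizers. Section 3 shows that this relaxation is given by (2) precisely under the Ma–Trudinger–Wang condition. Section 4 discusses the choice of the coupling. The longer proofs are in the appendices.

**Notations.**

- $X\subseteq\mathbb R^N$ is locally compact, for instance closed, open, or a product of intervals.
- A *penalty* is an l.s.c. function $X\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. A *data term* is a continuous function $X\to\mathbb R$.
- Local minimizers are relative to $X$ and have finite value.
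- A function is $C^k$ on a set if it is $C^k$ on a neighborhood of that set.
- $\mathcal B(x;r)$ is the open Euclidean ball, $(e_n)$ is the standard basis, and $\prec,\preceq$ refer to the Loewner order.

## 2 On the exact relaxations of $J_0$

### 2.1 Definition

**Definition 1.** A penalty $\Phi\le g$ is an *exact relaxation of $g$ for $H$* if $\Phi(\hat x)=g(\hat x)$ at every local minimizer $\hat x$ of $J_\Phi$. It is exact for a family $\mathcal H$ if it is exact for every $H\in\mathcal H$.

This is the property established for B-rex in [4]. It implies (P1) and (P2) in the following sense.

**Lemma 1.** *Let $\Phi$ be exact for $H$, and let $\Phi\le\Phi'\le g$. Every local minimizer of $J_\Phi$ is a local minimizer of $J_{\Phi'}$. In particular, (P2) holds. If $J_\Phi$ attains its minimum, then $\min J_\Phi=\min J_0$ and (P1) holds.*

*Proof.* For $x$ near a local minimizer $\hat x$ of $J_\Phi$,
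$$J_{\Phi'}(\hat x)=J_\Phi(\hat x)\le J_\Phi(x)\le J_{\Phi'}(x).$$
If $\hat x$ is a global minimizer, this holds for all $x$. Taking $\Phi'=g$ gives equal minimal values and one inclusion in (P1). The other follows from $J_\Phi\le J_0$. ∎

Thus a smaller exact relaxation never has more local minimizers than a larger one.

### 2.2 Existence and characterization of the tightest relaxation

**Assumption 1.** $\mathcal H$ is a non-empty family of $C^2$ data terms with the following properties.

(a) There is $\gamma>0$ such that $\nabla^2H\prec\gamma I$ on $X$ for all $H\in\mathcal H$.

(b) For all $H\in\mathcal H$ and $\hat x\in X$, there is $\varepsilon>0$ with $H+\varepsilon\|\cdot-\hat x\|^2\in\mathcal H$.

For a $C^2$ function $\varphi$, write $j\varphi(x)=(x,\nabla\varphi(x),\nabla^2\varphi(x))$, and set
$$\mathcal J:=\{(x,-\nabla H(x),S):\ x\in X,\ H\in\mathcal H,\ S\succeq-\nabla^2H(x)\}.$$
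We say that $\varphi$ *touches $\Phi$ from above at $x$* if $\varphi\ge\Phi$ near $x$ and $\varphi(x)=\Phi(x)$. Touching from below is defined symmetrically.

**Theorem 2 (Tightest exact relaxation).** *Let $X$ be compact and let Assumption 1 hold. Every penalty $g$ has a smallest exact relaxation $g_{\mathcal H}$ for $\mathcal H$. Moreover:*

(i) *The function $g_{\mathcal H}+\frac\gamma2\|\cdot\|^2$ is convex on every closed ball contained in $X$. In particular, $g_{\mathcal H}$ is continuous on $\operatorname{int}X$ if $g$ is finite.*

(ii) *If $\varphi\in C^2$ touches $g_{\mathcal H}$ from above at $x\in\operatorname{int}X$, then $j\varphi(x)\in\overline{\mathcal J}$.*

(iii) *If $\varphi\in C^2$ touches $g_{\mathcal H}$ from below at $x\in\operatorname{int}X$ and $g_{\mathcal H}(x)<g(x)$, then $j\varphi(x)\notin\mathcal J$.*

*Proof.* See Appendix A, which adapts Perron's method [19]. ∎

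Items (ii) and (iii) say that $g_{\mathcal H}$ is a viscosity solution of an obstacle problem. For $\mathcal H=\{H:\nabla^2H\prec\gamma I\}$, the equation on $\{\Phi<g\}$ is $\lambda_{\min}(\nabla^2\Phi+\gamma I)=0$. This is Oberman's equation for convex envelopes [20], and it is solved by the quadratic envelope. We now determine when such a formula is available for other geometries.

## 3 Generalized biconjugates and their exact relaxation properties

### 3.1 Definition

A *coupling* is a continuous function $c:X\times Z\to\mathbb R$. Formula (2) can be written as
$$g^{cc}=\sup_{z\in Z}\big(m_g(z)-c(\cdot,z)\big),\qquad m_g(z):=\inf_X\big(g+c(\cdot,z)\big).\tag{3}$$
We only consider penalties with $m_g\not\equiv-\infty$, which is automatic for compact $X$. Then $g^{cc}$ is a penalty and $g^{cc}\le g$. Biconjugation is monotone and commutes with the addition of constants. All functions between $g^{cc}$ and $g$ have the same biconjugate.

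**Definition 2.** A data term $H$ is *dominated by $c$* if every $\hat x\in X$ is a strict local minimizer of $c(\cdot,z)-H$ for some $z\in Z$.

For least squares and the quadratic coupling, this is the condition $\gamma>\|A\|^2$ of [3].

### 3.2 A sufficient condition

We say that $c$ satisfies the *maximum principle* if, for every $z\in Z$, any two points $x_0,x_1\in X$ are joined by a continuous path $(x_t)_{t\in[0,1]}$ in $X$ such that
$$c(x_t,z)-c(x_t,z')\le\max_{i=0,1}\big(c(x_i,z)-c(x_i,z')\big)\qquad\text{for all }t\text{ and all }z'\in Z.\tag{MP}$$
This is Loeper's property [14], stated without derivatives in the manner of [18].

**Theorem 3 (Sufficient condition).** *Assume (MP), and let $g$ be a penalty. If $\hat x$ is a strict local minimizer of $g^{cc}+c(\cdot,z)$, then $\hat x$ is the unique global minimizer of $g+c(\cdot,z)$, and $g^{cc}(\hat x)=g(\hat x)$. Consequently, $g^{cc}$ is exact for every data term dominated by $c$.*

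*Proof.* Let $K=g^{cc}+c(\cdot,z)$. By (3), $K$ is l.s.c. and
$$m_g(z)\le K\le g+c(\cdot,z).\tag{4}$$
By (3) again, $K(x_t)\le\max(K(x_0),K(x_1))$ along the paths of (MP).

For small $r>0$, the set $\{x\in X:\|x-\hat x\|=r\}$ is compact, and $K\ge K(\hat x)+\delta_r$ on it for some $\delta_r>0$. A path from $\hat x$ to a point $x$ with $\|x-\hat x\|\ge r$ meets this set. Hence $K(x)\ge K(\hat x)+\delta_r$ for every such $x$.

By (4), every minimizing sequence of $g+c(\cdot,z)$ therefore converges to $\hat x$. Since $g$ is l.s.c., $\hat x$ is the unique minimizer. Then (4) gives $g^{cc}(\hat x)=g(\hat x)$.

Finally, let $\hat x$ be a local minimizer of $H+g^{cc}$, and take $z$ from Definition 2. Then $\hat x$ is a strict local minimizer of $(H+g^{cc})+(c(\cdot,z)-H)=K$. ∎

### 3.3 A necessary condition

**Assumption 2.** Each of the sets $X,Z\subseteq\mathbb R^N$ is contained in the closure of its interior. The coupling is $C^4$, and $\nabla^2_{xz}c$ is invertible on $X\times Z$. The maps $z\mapsto\nabla_xc(x,z)$ and $x\mapsto\nabla_zc(x,z)$ are injective on $Z$ and on $X$, respectively.

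Given $(x,z)\in X\times Z$ and $\eta\in\mathbb R^N$, define $z_s$ for small $s$ by $z_0=z$ and $\nabla_xc(x,z_s)=\nabla_xc(x,z)-s\eta$. The Ma–Trudinger–Wang tensor is
$$\mathfrak S_{x,z}(\xi,\eta):=-\frac{d^2}{ds^2}\Big|_{s=0}\big\langle\xi,\nabla_x^2c(x,z_s)\,\xi\big\rangle.\tag{5}$$
It is quadratic in $\xi$, quadratic in $\eta$, and continuous in $(x,z)$. The *weak Ma–Trudinger–Wang condition* reads
$$\mathfrak S_{x,z}(\xi,\eta)\ge0\qquad\text{whenever }\langle\xi,\eta\rangle=0.\tag{MTW}$$

**Theorem 4 (Creation of local minimizers).** *Let Assumption 2 hold, and suppose that (MTW) fails at $(\hat x,\hat z)\in\operatorname{int}X\times\operatorname{int}Z$.*

(i) *There are a penalty $g$, equal to $+\infty$ near $\hat x$, and a constant $\mu>0$ with the following property. For every data term $H$ with $\nabla H(\hat x)=\nabla_xc(\hat x,\hat z)$, the function $J=H+g^{cc}$ is finite at $\hat x$ and*
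$$J(x)\ge J(\hat x)+\mu\|x-\hat x\|\qquad\text{for }x\text{ near }\hat x.\tag{6}$$

(ii) *Suppose also that $X$ and $Z$ are compact, and let $H\in C^1$ satisfy $\nabla H(\hat x)=\nabla_xc(\hat x,\hat z)\neq0$. Then there are a penalty $g_0(x)=\lambda_0\|Wx-d\|_0$ and $r,\delta>0$ such that:*

- *$H+g_0$ has no local minimizer in $\mathcal B(\hat x;r)$;*
- *$H+\Phi$ has a local minimizer in $\mathcal B(\hat x;r)$ for every l.s.c. $\Phi$ with $|\Phi-g_0^{cc}|\le\delta$.*

*Proof.* See Appendix B. ∎

The growth in (6) is linear. Hence no bound on the curvature of $H$, however strong, removes the new minimizer.

**Geometrical interpretation.** On $\mathbb R^2\times\mathbb R^2$, perturb the quadratic coupling into
$$c(x,z)=\tfrac12\|x-z\|^2+x_2^2z_1^2.$$
Every $H$ with $\nabla^2H\prec I$ is still dominated by $c$, but $\mathfrak S(e_2,e_1)=-4$. The minorants in (2) are the vertical translates of
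$$f_z(x)=\langle x,z\rangle-x_2^2z_1^2-\tfrac12\|x\|^2.$$
Let $g+\frac12\|\cdot\|^2$ equal $-1$ at $(0,1)$, $2$ at $(\pm1,0)$, $1$ at $(\pm4,-1)$, and $+\infty$ elsewhere.

We have $f_z\ge g$ at one of these five points as soon as
$$z_2\ge z_1^2-1,\qquad\text{or}\quad|z_1|\ge2,\qquad\text{or}\quad z_2\le4|z_1|-z_1^2-1.$$
These regions cover the plane and $f_z(0)=0$, so $g^{cc}(0)\le0$. On the other hand, $f_z\le g$ for $z=(0,-1)$ and $z=(\pm2,3)$, and these three slopes surround the origin. The graph of $g^{cc}$ thus has a sharp vertex at $0$, where $g=+\infty$. This vertex is a local minimizer of $H+g^{cc}$ whenever $\nabla H(0)$ is small.

For a convex envelope, minorants with intermediate slopes would lift such a vertex. Here they are all blocked by the single point $(0,1)$. Appendix B reproduces this configuration near any violation of (MTW).

### 3.4 Characterization of the exact couplings

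**Assumption 3.** $X$ and $Z$ are compact. The sets $\nabla_xc(x,Z)$ and $\nabla_zc(X,z)$ are convex for all $x\in X$ and $z\in Z$.

Assumptions 2 and 3 form the standard setting of the regularity theory of optimal transport. Under them, $g^{cc}$ is Lipschitz continuous. Let $\mathcal H_c$ be the family of $C^2$ data terms such that
$$\forall x\in X\ \ \exists z\in\operatorname{int}Z:\qquad\nabla H(x)=\nabla_xc(x,z)\quad\text{and}\quad\nabla^2H(x)\prec\nabla_x^2c(x,z).\tag{7}$$
These data terms are dominated by $c$. Lemma C.1 shows that $\mathcal H_c$ satisfies Assumption 1.

**Theorem 5 (Main result).** *Under Assumptions 2 and 3, the following are equivalent.*

(i) *The coupling satisfies (MTW) on $X\times Z$.*

(ii) *For every penalty $g$, the biconjugate $g^{cc}$ is exact for $\mathcal H_c$.*

(iii) *For every penalty $g$, the biconjugate is the tightest exact relaxation: $g^{cc}=g_{\mathcal H_c}$.*

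(iv) *Property (P2) holds with $\Phi=g^{cc}$ for every $H\in\mathcal H_c$ and every penalty of the form $g(x)=\lambda_0\|Wx-d\|_0$.*

*Proof.* (i)⇒(ii). Condition (MTW) implies (MP) by Loeper's theorem, recalled as Lemma C.2. Apply Theorem 3.

(ii)⇒(iii). Let $\Phi$ be exact for $\mathcal H_c$, and let $z\in\operatorname{int}Z$. By Lemma C.1, $c(\cdot,z)$ is a uniform limit of elements of $\mathcal H_c$. Lemma 1 then gives $\min(\Phi+c(\cdot,z))=m_g(z)$. This extends to all $z\in Z$ by continuity, so $\Phi\ge g^{cc}$ by (3).

(iii)⇒(iv). This follows from Lemma 1.

(iv)⇒(i). Suppose that (MTW) fails. By continuity, it fails on a non-empty open subset of $\operatorname{int}X\times\operatorname{int}Z$. By injectivity, this subset contains a pair with $\nabla_xc(\hat x,\hat z)\ne0$. Lemma C.1 gives $H\in\mathcal H_c$ with $\nabla H(\hat x)=\nabla_xc(\hat x,\hat z)$. Theorem 4(ii) then contradicts (iv). ∎

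## 4 On the choice of the coupling

### 4.1 Bregman couplings

Let $X$ be convex and $c(x,z)=\Psi(x)-\langle x,z\rangle$ with $z\in\mathbb R^N$. Up to a function of $z$, this is the Bregman distance of $\Psi$ with its second argument in dual coordinates. Then $g^{cc}=(g+\Psi)^{**}-\Psi$, and (MP) holds along straight segments. By Theorem 3, this envelope is exact whenever $\Psi-H$ is differentiable and strictly convex. Neither $g$ nor $\Psi$ needs to be separable. This is the Bregman version of Carlsson's theorem.

The concavity condition of [4] is weaker, since it compares $H$ and $\Psi$ only along the coordinate axes. This refinement also extends to all penalties.

Let $\Lambda$ be a non-empty closed set of unit vectors. A function is *$\Lambda$-convex* if it is convex on every segment of $X$ with direction in $\Lambda$. Denote by $G^\Lambda$ the supremum of the continuous $\Lambda$-convex minorants of $G$. Such envelopes are known to solve obstacle problems [21].

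**Proposition 6.** *Let $X$ be compact and convex with non-empty interior, and let $\Psi\in C^2$. Let $\mathcal H$ consist of the $C^2$ data terms with $\langle v,\nabla^2(\Psi-H)v\rangle>0$ on $X$ for all $v\in\Lambda$. For every penalty $g$, the smallest exact relaxation for $\mathcal H$ is $(g+\Psi)^\Lambda-\Psi$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $\Psi=\sum_n\psi_n(x_n)$ be $C^2$ and generate the B-rex penalty $B_\Psi$ of [4], with thresholds $\alpha_n^-\le0<\alpha_n^+$. Let $X$ be a compact box containing $\prod_n[\alpha_n^-,\alpha_n^+]$. Among all penalties, separable or not, $B_\Psi$ is the smallest relaxation of $\lambda_0\|\cdot\|_0$ that is exact for every $C^2$ data term satisfying $\partial_n^2H<\psi_n''$ for all $n$.*

*Proof.* Take $\Lambda=\{e_1,\dots,e_N\}$ and $G=\lambda_0\|\cdot\|_0+\Psi$. By the explicit formula of [4], $B_\Psi+\Psi$ is a continuous convex minorant of $G$. It is affine in $x_n$ on $[\alpha_n^-,0]$ and on $[0,\alpha_n^+]$. It equals $G$ when no coordinate is interior to one of these intervals. By induction on the number of such coordinates, it majorizes every $\Lambda$-convex minorant of $G$. Thus $G^\Lambda=B_\Psi+\Psi$. ∎

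### 4.2 Separable couplings

Let $X=T^N$ and $Z=T'^N$ for non-degenerate intervals $T,T'$. Let $c_0\in C^4$ satisfy $k:=-\partial_x\partial_zc_0>0$ on $T\times T'$. For weights $\gamma_n>0$, set
$$c(x,z)=\sum_{n=1}^N\gamma_nc_0(x_n,z_n),\qquad\kappa:=\partial_x\partial_z\log k.$$
Assumption 2 holds, and so does Assumption 3 when the intervals are compact. The next computation is a case of the product rule of [17].

**Proposition 7.** *If $\kappa\ge0$, then (MP) holds. If $N\ge2$ and $\kappa<0$ somewhere, then (MTW) fails at an interior point. Thus, for compact intervals and $N\ge2$, biconjugation is exact for all penalties if and only if $\kappa\ge0$.*

*Proof.* For scalars $x,z,z'$, use the increasing change of variable $q=-\partial_zc_0(x,z)$. Then
$$\frac{d}{dq}\big(c_0(x,z)-c_0(x,z')\big)=\int_z^{z'}\frac{k(x,s)}{k(x,z)}\,ds.$$
If $\kappa\ge0$, the integrand is non-decreasing in $x$ for $s>z$ and non-increasing for $s<z$. So $c_0(x,z)-c_0(x,z')$ is convex in $q$. Along the path on which each $q_n$ is affine in $t$, the left side of (MP) is therefore convex in $t$. This proves (MP).

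Differentiating in (5) gives
$$\mathfrak S_{x,z}(\xi,\eta)=\sum_n\frac{\kappa(x_n,z_n)}{\gamma_nk(x_n,z_n)}\,\xi_n^2\eta_n^2.$$
If $\kappa<0$ somewhere, let $(x_1,z_1)=(x_2,z_2)$ be an interior point with this property. Then $\xi=e_1+e_2$ and $\eta=e_1-e_2$ violate (MTW). The last claim follows from Theorems 3 and 5. ∎

| Coupling $c_0$, with $t=x-z$ | $\kappa$ | Exact for all penalties |
|---|---|---|
| Bregman, $d_\psi(x,z)$ or $d_\psi(z,x)$ | $0$ | yes |
| Jensen–Shannon, $x\log x+z\log z-(x+z)\log\frac{x+z}2$ | $(x+z)^{-2}$ | yes |
| $\log\cosh t$ | $2\cosh^{-2}t$ | yes |
| Pseudo-Huber, $\sqrt{1+t^2}$ | $3(1-t^2)(1+t^2)^{-2}$ | only if $t^2\le1$ throughout |
| Symmetrized Bregman, $d_\psi(x,z)+d_\psi(z,x)$ | $-\psi'''(x)\psi'''(z)/k^2$ | only for quadratic $\psi$ |

*Table 1. Separable couplings with $T=T'$ and $N\ge2$. Here $d_\psi$ is the Bregman distance of a smooth $\psi$ with $\psi''>0$.*

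Bregman distances lie on the boundary of the admissible class. For example, the Kullback–Leibler divergence is admissible in either order of its arguments, but the sum of the two is not.

**Remark 1.** When $N=1$, the function $c(\cdot,z)-c(\cdot,z')$ is monotone, so (MP) always holds. If $g$ and $c$ are both separable, the first assertion of Theorem 3 can be applied to each coordinate. Then $g^{cc}$ is exact whatever the sign of $\kappa$. The obstruction therefore appears only when the penalty or the coupling links several variables.

For quadratic envelopes, exactness is obtained by increasing $\gamma$. This remedy can fail without (MTW).

**Corollary 2.** *Let Assumption 2 hold with $X=Z$. Suppose that $\nabla_xc(\hat x,\hat x)=0$ and that (MTW) fails at the interior point $(\hat x,\hat x)$. For every differentiable $H$ and every sufficiently large $\gamma$, biconjugation with respect to $\gamma c$ violates (P2) for some penalty.*

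*Proof.* For large $\gamma$, the equation $\gamma\nabla_xc(\hat x,z)=\nabla H(\hat x)$ has a solution $z_\gamma$, and $z_\gamma\to\hat x$. The tensor of $\gamma c$ is $\mathfrak S/\gamma$. Apply Theorem 4(i) at $(\hat x,z_\gamma)$. ∎

This applies to the last row of Table 1 when $\psi$ is not quadratic. It also applies to the squared distance of any non-flat Hadamard manifold, written in a global chart. Indeed, on the diagonal, $\mathfrak S$ is a positive multiple of the sectional curvature [14]. In particular, Carlsson's theorem fails on positive definite matrices of size at least two with the affine-invariant metric.

### 4.3 Kullback–Leibler and logistic data terms

In both examples, $H=F_y(A\,\cdot)$ and $s_n:=\sum_m|a_{mn}|>0$.

**Example 1 (Kullback–Leibler).** Let $X=\mathbb R^N_{\ge0}$, $A\ge0$, $b>0$, and $y\ge0$ with $A^Ty>0$. Let
$$H(x)=\sum_m\big([Ax]_m-y_m\log([Ax]_m+b)\big).$$
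Choose $b_0>0$ such that $b'_m:=b-b_0\sum_na_{mn}>0$ for all $m$. Set
$$c(x,z)=\sum_ns_n\big(x_n-z_n\log(x_n+b_0)\big),\qquad z\in\mathbb R^N_{>0}.$$
These are shifted versions of the majorants of the EM algorithm [22], and $\kappa=0$.

In the variables $u_n=\log(x_n+b_0)$,
$$\langle s,x\rangle-H(x)=\sum_my_m\log\Big(b'_m+\sum_na_{mn}e^{u_n}\Big).$$
This function is strictly convex and has positive partial derivatives. Taking $s_nz_n$ equal to these derivatives shows that $H$ is dominated by $c$. Hence $g^{cc}$ is exact for every penalty $g$, and it does not depend on $y$.

For $g=\lambda_0\|\cdot\|_0$, convexification in the variable $u_n$ gives $g^{cc}=\sum_n\beta_n(x_n)$, where
$$\beta_n(t)=s_n\big((\alpha_n+b_0)\log(1+t/b_0)-t\big)\quad\text{on }[0,\alpha_n],\qquad\beta_n=\lambda_0\quad\text{on }[\alpha_n,\infty).$$
The threshold $\alpha_n$ is determined by continuity.

Compare this with a B-rex satisfying the concavity condition of [4]. With $h_n(t)=H(te_n)$, that condition implies $d_{h_n}(0,\alpha_n^+)\le d_{\psi_n}(0,\alpha_n^+)=\lambda_0$. Replacing $y$ by $\tau y$ multiplies $d_{h_n}$ by $\tau$, which forces $\alpha_n^+\to0$ as $\tau\to\infty$. For large $\tau$, concavity then gives
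$$\beta_n(t)\le\min(\lambda_0,\,s_n\alpha_nt/b_0)\le\lambda_0\min(1,\,t/\alpha_n^+)\le\beta_{\psi_n}(t).$$
Thus, at high counts, the new penalty lies below every such B-rex. By Lemma 1, it removes every local minimizer that they remove.

**Example 2 (Logistic regression).** Let $X=Z=\mathbb R^N$, $y\in\{0,1\}^M$ and
$$H(x)=\sum_m\big(\log(1+e^{[Ax]_m})-y_m[Ax]_m\big).$$
With $R=\max_m\sum_n|a_{mn}|$, set
$$c(x,z)=\sum_n\frac{2s_n}{R}\log\cosh\frac{R(x_n-z_n)}2.$$
Majorants of this kind appear in [10]. Here $\kappa>0$, so $c$ is not a Bregman coupling in any coordinates.

Let $r_m\in(-1,1)$ be the derivative of the $m$-th loss at $[Ax]_m$. Its second derivative is $|r_m|(1-|r_m|)<\frac12(1-r_m^2)$. Put $p=\nabla H(x)=A^Tr$. The Cauchy–Schwarz inequality, applied first to rows and then to columns, gives
$$\nabla^2H(x)\prec\frac R2\operatorname{diag}\Big(\sum_m|a_{mn}|(1-r_m^2)\Big)\preceq\frac R2\operatorname{diag}\big(s_n-p_n^2/s_n\big).$$
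Since $|p_n|<s_n$, there is $z$ with $\nabla_xc(x,z)=p$. The right side above equals $\nabla_x^2c(x,z)$, so $H$ is dominated by $c$.

Hence $g^{cc}$ is exact for every penalty that is bounded below. It is finite and $s_n$-Lipschitz in $x_n$, even when $g$ is the indicator function of a constraint.

## 5 Conclusions and outlook

Within the setting of Assumptions 2 and 3, the tightest exact relaxation always exists, and generalized conjugacy computes it precisely under the weak Ma–Trudinger–Wang condition. Quadratic and Bregman couplings work because their tensor $\mathfrak S$ vanishes. Positively curved couplings provide further exact relaxations, while negative curvature creates local minimizers.

These results do not address the cost of evaluating $g^{cc}$, which can be high for non-separable penalties. The characterization also leaves out couplings with $\dim Z>\dim X$, and squared distances on manifolds with a cut locus. For the latter, the global support theorem announced in [23] is a natural starting point.

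## Appendix A. Proof of Theorem 2

**Existence.** Let $\mathcal E$ be the set of exact relaxations of $g$ for $\mathcal H$. It contains $g$. By Lemma 1, all its elements majorize $\min(H+g)-H$ for any fixed $H\in\mathcal H$. Let $\Phi$ be the l.s.c. hull of the pointwise infimum of $\mathcal E$. We show that $\Phi\in\mathcal E$.

Let $H\in\mathcal H$, and let $\hat x$ minimize $H+\Phi$ on $D=X\cap\overline{\mathcal B}(\hat x;r)$, with finite value. Take $H'=H+\varepsilon\|\cdot-\hat x\|^2\in\mathcal H$. Choose $\Phi_j\in\mathcal E$ and $x_j\to\hat x$ with $\Phi_j(x_j)\to\Phi(\hat x)$. Let $x_j'$ minimize $H'+\Phi_j$ on $D$. For large $j$,
$$(H+\Phi)(\hat x)+\varepsilon\|x_j'-\hat x\|^2\le(H'+\Phi_j)(x_j')\le(H'+\Phi_j)(x_j).$$
The right side tends to $(H+\Phi)(\hat x)$. Thus $x'_j\to\hat x$ and $\Phi_j(x'_j)\to\Phi(\hat x)$.

For large $j$, the point $x_j'$ is a local minimizer of $H'+\Phi_j$, so $g(x'_j)=\Phi_j(x_j')$. Since $g$ is l.s.c., $g(\hat x)\le\Phi(\hat x)$. Hence $g_{\mathcal H}:=\Phi$ is exact.

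**A comparison principle.** We use the following fact twice.

$(*)$ *Let $Q$ be a penalty such that $Q\ge\Phi$ at every local minimizer of $H+Q$, for every $H\in\mathcal H$. Then $Q\ge\Phi$ everywhere.*

To prove it, let $\hat x$ be a local minimizer of $H+\min(\Phi,Q)$. If $Q(\hat x)<\Phi(\hat x)$, then $\hat x$ is a local minimizer of $H+Q$, contrary to the hypothesis. So $\Phi(\hat x)\le Q(\hat x)$, and $\hat x$ is a local minimizer of $H+\Phi$. It follows that $\min(\Phi,Q)$ is exact. By minimality, it equals $\Phi$.

**Item (i).** Let $D\subseteq X$ be a closed ball on which $\Phi\not\equiv+\infty$. Let $Q$ be the biconjugate of $\Phi|_D$ for the coupling $\frac\gamma2\|x-z\|^2$ on $D\times\mathbb R^N$, extended by $+\infty$ outside $D$. This coupling satisfies (MP) and dominates every $H\in\mathcal H$. By Theorem 3, whose proof does not use Theorem 2, the hypothesis of $(*)$ holds. Thus $\Phi=Q$ on $D$. Finally, $Q+\frac\gamma2\|\cdot\|^2$ is a supremum of affine functions on $D$.

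**Item (ii).** Suppose that $j\varphi(x)\notin\overline{\mathcal J}$. Set
$$Q=\varphi+\varepsilon\big(\|\cdot-x\|^2-r^2\big)\quad\text{on }D=\overline{\mathcal B}(x;r),$$
and $Q=+\infty$ elsewhere. For small $\varepsilon$ and $r$, we have $D\subset X$, $\varphi\ge\Phi$ on $D$, and $jQ\notin\mathcal J$ on $\operatorname{int}D$. By the second-order optimality conditions, no $H+Q$ has a local minimizer in $\operatorname{int}D$. On $\partial D$ we have $Q\ge\Phi$. So $(*)$ applies, which contradicts $Q(x)<\Phi(x)$.

**Item (iii).** Suppose that $j\varphi(x)\in\mathcal J$, with corresponding data term $H$. Take $H'=H+\varepsilon\|\cdot-x\|^2\in\mathcal H$. At $x$, the function $H'+\varphi$ has zero gradient and positive definite Hessian. Hence $x$ is a local minimizer of $H'+\varphi$, and so of $H'+\Phi$. Exactness gives $\Phi(x)=g(x)$, a contradiction. ∎

## Appendix B. Creation of local minimizers

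### B.1 A polytope inscribed in a level set

**Lemma B.1.** *Let $\theta$ be $C^2$ near $\hat p\in\mathbb R^N$, with $\nabla\theta(\hat p)\ne0$. Suppose that $\langle\eta,\nabla^2\theta(\hat p)\eta\rangle<0$ for some $\eta\perp\nabla\theta(\hat p)$. Then every ball around $\hat p$ contains distinct points $p_1,\dots,p_{2N}$, with convex hull $P$, such that:*

(a) *$\hat p\in\operatorname{int}P$;*

(b) *$\theta$ takes a common value $\theta_0$ at the $p_i$, and $\theta>\theta_0$ on the rest of $P$;*

(c) *$\langle\nabla\theta(p_i),p_j-p_i\rangle>0$ for all $i\ne j$.*

*Proof.* The statement is invariant under affine changes of coordinates and under adding a constant to $\theta$. We may therefore write $p=(s,h)\in\mathbb R^{N-1}\times\mathbb R$ and assume
$$\hat p=0,\qquad\theta(s,h)=h+Q(s,h)+o(\|p\|^2),\qquad Q(e_1,0)=-1,$$
where $Q$ is a quadratic form.

Let $s_1,\dots,s_{2N}$ be the vectors
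$$\pm\tfrac12e_1,\qquad\pm2e_1,\qquad\pm\big((l+1)e_1+\rho e_l\big)\quad(2\le l\le N-1).$$
Their first coordinates are distinct. We can thus fix $\rho>0$ so small that $Q(s_i-s_j,0)<0$ for all $i\neq j$. Put $h_i=-1-Q(s_i,0)$.

The first four points $(s_i,h_i)$ are $(\pm\frac12e_1,-\frac34)$ and $(\pm2e_1,3)$. They form a trapezoid with $0$ in its relative interior. A linear form that is non-negative at all the $(s_i,h_i)$ therefore vanishes on the plane of this trapezoid. The remaining points force it to vanish on each $(e_l,0)$, so it is zero. Hence $0$ is interior to the convex hull of the $(s_i,h_i)$.

As $\varepsilon\to0$, we have $\varepsilon^{-2}\theta(\varepsilon s_i,\varepsilon^2h)\to h+Q(s_i,0)$, uniformly for bounded $h$. The intermediate value theorem gives $h_i(\varepsilon)\to h_i$ such that
$$p_i:=(\varepsilon s_i,\varepsilon^2h_i(\varepsilon))\qquad\text{satisfies}\qquad\theta(p_i)=-\varepsilon^2=:\theta_0.$$
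For small $\varepsilon$, the origin is interior to the convex hull of the $(s_i,h_i(\varepsilon))$. Rescaling the coordinates gives (a).

Since $p_i-p_j=\varepsilon(s_i-s_j,0)+O(\varepsilon^2)$, there is $\sigma>0$, independent of small $\varepsilon$, with
$$Q(p_i-p_j)\le-2\sigma\|p_i-p_j\|^2.\tag{8}$$
By continuity of $\nabla^2\theta$, for small $\varepsilon$ and all $p,p'\in P$,
$$\theta(p')\le\theta(p)+\langle\nabla\theta(p),p'-p\rangle+Q(p'-p)+\sigma\|p'-p\|^2.\tag{9}$$
Taking $p=p_i$ and $p'=p_j$ proves (c).

Let $p=\sum_iw_ip_i$ be a convex combination. Every quadratic form $Q'$ satisfies
$$\sum_iw_iQ'(p_i-p)=\tfrac12\sum_{i,j}w_iw_jQ'(p_i-p_j).$$
Applying this to $Q$ and to $\|\cdot\|^2$, we deduce from (8) that $\sum_iw_iQ(p_i-p)\le-2\sigma\sum_iw_i\|p_i-p\|^2$. Averaging (9) over $p'=p_i$ now yields
$$\theta_0\le\theta(p)-\sigma\sum_iw_i\|p_i-p\|^2,$$
which proves (b). ∎

### B.2 Proof of Theorem 4(i)

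Set
$$f_z(x):=c(\hat x,z)-c(x,z),\qquad p(z):=\nabla f_z(\hat x),\qquad\hat p:=p(\hat z).$$
The map $z\mapsto p(z)$ is injective and has a $C^3$ inverse $z(p)$ near $\hat p$. Write $\theta_x(p):=f_{z(p)}(x)$.

We have $\theta_{\hat x}\equiv0$, and the $x$-gradient of $\theta_x(p)$ at $\hat x$ is $p$. Taylor expansion in $x$ and definition (5) therefore give
$$\nabla\theta_{\hat x+v}(p)=v+O(\|v\|^2),\qquad\langle\eta,\nabla^2\theta_{\hat x+v}(\hat p)\eta\rangle=\tfrac12\mathfrak S_{\hat x,\hat z}(v,\eta)+o(\|v\|^2)\|\eta\|^2,\tag{10}$$
where the derivatives of $\theta$ are taken in $p$.

*Step 1: distant values of $z$.* Fix a compact neighborhood $Z_0\subseteq Z$ of $\hat z$. Apply the inverse function theorem to $(x,z)\mapsto(x,\nabla f_z(x))$. It gives $r_0,\sigma_0>0$ such that $D:=\overline{\mathcal B}(\hat x;r_0)\subset X$ and, for $x\in D$, every vector within $\sigma_0$ of $\nabla f_{\hat z}(x)$ equals $\nabla f_z(x)$ for some $z\in Z_0$.

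Let $z\in Z\setminus Z_0$. By injectivity, $\|\nabla f_z-\nabla f_{\hat z}\|>\sigma_0$ on $D$. So $f_z-f_{\hat z}-\sigma_0\|\cdot-\hat x\|$ has no local maximizer in $\operatorname{int}D$. This function vanishes at $\hat x$, and hence
$$\max_{\partial D}\,(f_z-f_{\hat z})\ge\sigma_0r_0\qquad\text{for all }z\in Z\setminus Z_0.\tag{11}$$

*Step 2: the vertex.* Take $\xi\perp\eta$ with $\mathfrak S_{\hat x,\hat z}(\xi,\eta)<0$, and let $\bar x=\hat x+\tau\xi$. By (10), $\nabla\theta_{\bar x}(\hat p)=\tau\xi+O(\tau^2)$. The projection $\eta_\tau$ of $\eta$ onto the orthogonal complement of this vector tends to $\eta$ as $\tau\to0$. By (10) again, $\langle\eta_\tau,\nabla^2\theta_{\bar x}(\hat p)\eta_\tau\rangle<0$ for small $\tau>0$. Fix such a $\tau$ with $\bar x\in X$.

Apply Lemma B.1 to $\theta_{\bar x}$, and put
$$z_i:=z(p_i),\qquad U:=\max_if_{z_i}.$$
Then $U(\hat x)=0$, and $U(\bar x)=f_{z_i}(\bar x)=\theta_0$ for all $i$. We take the $p_i$ so close to $\hat p$ that
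$$U\le f_{\hat z}+\sigma_0r_0\quad\text{on }\partial D.\tag{12}$$

*Step 3: blocking the minorants.* We claim that for each $z\in Z$ there is a finite set $E_z\subset X\setminus\{\hat x\}$ such that
$$\max_{E_z}\,(f_{z'}-U)\ge0\qquad\text{for all }z'\in Z\text{ near }z.\tag{13}$$
There are three cases.

First, suppose that $p(z)\notin P$. Choose $v$ with $\langle p(z),v\rangle>\max_i\langle p_i,v\rangle$. Then $f_z>U$ at $\hat x+tv$ for small $t>0$. This single point gives (13) by continuity.

Second, suppose that $p(z)\in P\setminus\{p_1,\dots,p_{2N}\}$. By injectivity and (b), $f_z(\bar x)=\theta_{\bar x}(p(z))>U(\bar x)$. So $E_z=\{\bar x\}$ works.

Third, suppose that $z=z_i$. Let
$$R_i:=\{x\in X\setminus\{\hat x\}:f_{z_i}(x)=U(x)\},\qquad\nu(x):=\nabla\theta_x(p_i).$$
We show that for every unit vector $\omega$, some $x\in R_i$ satisfies $\langle\nu(x),\omega\rangle>0$. If $\langle\nu(\bar x),\omega\rangle>0$, take $x=\bar x$. Otherwise, let $v=-\nu(\bar x)+\rho\omega$ with $\rho>0$ small. Then $\langle v,\omega\rangle>0$, and (c) gives $\langle v,p_i-p_j\rangle>0$ for all $j\neq i$. For small $t>0$, the point $x=\hat x+tv$ therefore lies in $R_i$. By (10), $\nu(x)=tv+O(t^2)$, so this point has the required property.

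By compactness of the unit sphere, there are a finite set $E_{z_i}\subset R_i$ and $\sigma_1>0$ such that $\max_{x\in E_{z_i}}\langle\nu(x),\omega\rangle\ge\sigma_1$ for all unit $\omega$. For $p$ near $p_i$, it follows that
$$\max_{x\in E_{z_i}}\big(\theta_x(p)-U(x)\big)=\max_{x\in E_{z_i}}\big(\theta_x(p)-\theta_x(p_i)\big)\ge\sigma_1\|p-p_i\|-o(\|p-p_i\|)\ge0.$$
This completes the proof of (13).

*Step 4: the penalty.* Cover $Z_0$ by finitely many of the neighborhoods in (13). Let $E$ be the union of $\partial D$ and the corresponding sets $E_z$. If $Z$ is compact, cover $Z$ itself and omit $\partial D$, so that $E$ is finite. In both cases $E$ is compact, $\hat x\notin E$, and (11)–(13) give
$$\max_E\,(f_z-U)\ge0\qquad\text{for all }z\in Z.\tag{14}$$

Let $g=U$ on $E$ and $g=+\infty$ elsewhere. Each $f_{z_i}$ is admissible in (2), so $g^{cc}\ge U$. By (3) and (14),
$$g^{cc}(\hat x)=\sup_{z\in Z}\min_E\,(U-f_z)\le0=U(\hat x).$$
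Thus $g^{cc}(\hat x)=0$.

By (a), there is $\mu>0$ with $\max_i\langle p_i-\hat p,v\rangle\ge2\mu\|v\|$ for all $v$. Since $\nabla H(\hat x)=-\hat p$,
$$J(\hat x+v)-J(\hat x)\ge\max_i\langle p_i-\hat p,v\rangle-o(\|v\|)\ge\mu\|v\|$$
for small $v$. This is (6). ∎

### B.3 Proof of Theorem 4(ii)

Keep the penalty $g$ above, with $E$ finite. Choose $r>0$ such that $\overline{\mathcal B}:=\overline{\mathcal B}(\hat x;r)$ lies in $X\setminus E$, contains no critical point of $H$, and (6) holds on it.

By compactness, $C:=1+\sup_Xg^{cc}$ is finite. Let $g'=g$ on $E$ and $g'=C$ elsewhere. Then $g^{cc}\le g'\le g$, so $(g')^{cc}=g^{cc}$. Note also that $g=g^{cc}$ on $E$.

Fix $\lambda_0\in(0,1)$ with $N\lambda_0\le\mu r/8$. For $a\in E$, let $n_a=\lfloor(C-g(a))/\lambda_0\rfloor$. We construct $n_a$ hyperplanes through each $a\in E$, one at a time.

The normals of the hyperplanes through $a$ that miss $\overline{\mathcal B}$ form a non-empty open set. In this set, choose a normal outside the following finitely many proper subspaces:

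- the spans of at most $N-1$ previous normals;
- the spaces $(v-a)^\perp$, where $v\neq a$ is a point of $E$ or the intersection point of $N$ previous hyperplanes.

The first rule ensures that any $N$ of the hyperplanes meet in exactly one point. Let $n(x)$ be the number of hyperplanes containing $x$. The second rule gives $n(a)=n_a$ for $a\in E$, and $n(x)\le N$ for $x\notin E$. Moreover, $n=0$ on $\overline{\mathcal B}$.

Write the equations of the $L=\sum_an_a$ hyperplanes as the rows of $Wx=d$. Then
$$g_0(x):=\lambda_0\|Wx-d\|_0=\lambda_0\big(L-n(x)\big).$$
This penalty is constant on $\overline{\mathcal B}$, so $H+g_0$ has no local minimizer in $\mathcal B(\hat x;r)$.

With $C'=\lambda_0L-C$, we have $|g_0-C'-g'|\le N\lambda_0$ on $X$. Biconjugation is monotone and commutes with constants, so $|g_0^{cc}-C'-g^{cc}|\le\mu r/8$.

Let $\delta=\mu r/8$, and let $\Phi$ be l.s.c. with $|\Phi-g_0^{cc}|\le\delta$. By (6),
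$$(H+\Phi)(x)\ge(H+\Phi)(\hat x)+\mu r/2\qquad\text{whenever }\|x-\hat x\|=r.$$
The minimum of $H+\Phi$ over $\overline{\mathcal B}$ is therefore attained in the open ball. ∎

## Appendix C. Two lemmas on smooth couplings

**Lemma C.1.** *Let Assumptions 2 and 3 hold. Let $\hat x\in X$, $\hat z\in\operatorname{int}Z$ and $q(x)=\nabla_zc(x,\hat z)-\nabla_zc(\hat x,\hat z)$. For small $\varepsilon>0$,*
$$H_\varepsilon:=c(\cdot,\hat z)-\tfrac\varepsilon2\|q\|^2$$
*belongs to $\mathcal H_c$, and $\nabla H_\varepsilon(\hat x)=\nabla_xc(\hat x,\hat z)$. Moreover, $\mathcal H_c$ satisfies Assumption 1.*

*Proof.* The gradient identity follows from $q(\hat x)=0$. The Jacobian $Dq(x)$ is invertible, and
$$\nabla_xc(x,z)=\nabla_xc(x,\hat z)+Dq(x)^T(z-\hat z)+O(\|z-\hat z\|^2).$$
By the implicit function theorem and compactness of $X$, the equation $\nabla_xc(x,z)=\nabla H_\varepsilon(x)$ has a solution $z=\hat z-\varepsilon q(x)+O(\varepsilon^2)\in\operatorname{int}Z$, uniformly in $x$. For this $z$,
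$$\nabla_x^2c(x,z)-\nabla^2H_\varepsilon(x)=\sum_j(z-\hat z+\varepsilon q)_j\nabla^2q_j+\varepsilon\,Dq^TDq+O(\varepsilon^2)=\varepsilon\,Dq^TDq+O(\varepsilon^2).$$
This matrix is positive definite for small $\varepsilon$, which proves (7).

Assumption 1(a) holds because $\nabla^2_xc$ is bounded. By the inverse function theorem, (7) is an open condition on $(x,\nabla H(x),\nabla^2H(x))$. Since $X$ is compact, Assumption 1(b) follows. ∎

**Lemma C.2 (Loeper's maximum principle [14]).** *Under Assumptions 2 and 3, (MTW) implies (MP).*

*Proof.* We recall the argument of [15, 16]. Choose $x_t$ so that $\nabla_zc(x_t,z)$ is affine in $t$. This path exists by convexity, and it is $C^2$ by the inverse function theorem. Let $h(t)=c(x_t,z)-c(x_t,z')$.

Fix $t$, and put $\xi=\dot x_t$ and $\eta=\nabla_xc(x_t,z)-\nabla_xc(x_t,z')$. By convexity, the equation $\nabla_xc(x_t,z_s)=\nabla_xc(x_t,z)-s\eta$ defines a curve $(z_s)_{s\in[0,1]}$ in $Z$ from $z$ to $z'$. With $a(s)=\langle\xi,\nabla_x^2c(x_t,z_s)\xi\rangle$, we have
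$$h'=\langle\xi,\eta\rangle,\qquad h''=a(0)-a(1)+\langle\ddot x_t,\eta\rangle.$$
The second $t$-derivative of $\nabla_zc(x_t,z)$ vanishes. Pairing it with $\partial_sz_s|_{s=0}$ gives $\langle\ddot x_t,\eta\rangle=a'(0)$. Taylor's formula then yields
$$h''(t)=\int_0^1(1-s)\,\mathfrak S_{x_t,z_s}(\xi,\eta)\,ds.$$

Split $\eta$ into components parallel and orthogonal to $\xi$. By (MTW) and compactness, $\mathfrak S(\xi,\eta)\ge-C\|\xi\|\|\eta\||\langle\xi,\eta\rangle|$. Hence $h''\ge-C'|h'|$ on $[0,1]$. By Gronwall's lemma, once $h'$ is positive it remains positive. Therefore $h\le\max(h(0),h(1))$. ∎

## Appendix D. Proof of Proposition 6

Let $G=g+\Psi$.

**Exactness.** Let $H\in\mathcal H$, and let $\hat x$ be a local minimizer of $H+G^\Lambda-\Psi$. After adding a constant, $w:=\Psi-H$ touches $G^\Lambda$ from below at $\hat x$. Suppose that $G^\Lambda(\hat x)<G(\hat x)$.

Choose $\varepsilon>0$ such that $w-\varepsilon\|\cdot-\hat x\|^2$ is $\Lambda$-convex. Then choose $r>0$ such that $w\le G^\Lambda$ and $w+\varepsilon r^2\le G$ on $D=X\cap\overline{\mathcal B}(\hat x;r)$. Set
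$$w_1=w+\varepsilon\big(r^2/2-\|\cdot-\hat x\|^2\big).$$
On the compact set $S=\{x\in X:\|x-\hat x\|=r\}$, we have $w_1<G^\Lambda$. So some finite maximum $w_2$ of continuous $\Lambda$-convex minorants of $G$ exceeds $w_1$ on $S$.

Consider the function equal to $\max(w_1,w_2)$ on $D$ and to $w_2$ elsewhere. It coincides with $w_2$ near $S$. Since convexity on a segment is a local property, it is a continuous $\Lambda$-convex minorant of $G$. Its value at $\hat x$ exceeds $G^\Lambda(\hat x)$, a contradiction.

**Minimality.** Let $\Phi$ be exact for $\mathcal H$, and let $w\le G$ be continuous and $\Lambda$-convex. Fix $x_0\in\operatorname{int}X$. The function $x\mapsto w(x_0+(1-\varepsilon)(x-x_0))$ is $\Lambda$-convex on a neighborhood of $X$. Mollifying it and adding $\varepsilon\|x\|^2$ gives smooth functions $w_\varepsilon$ that converge uniformly to $w$ and satisfy $\Psi-w_\varepsilon\in\mathcal H$. By Lemma 1,
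$$\min(\Phi+\Psi-w_\varepsilon)=\min(G-w_\varepsilon).$$
Letting $\varepsilon\to0$ gives $\Phi+\Psi\ge w$. Hence $\Phi\ge G^\Lambda-\Psi$. ∎

## References

[1] E. Soubies, L. Blanc-Féraud, G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM J. Imaging Sci.* 8 (2015).

[2] E. Soubies, L. Blanc-Féraud, G. Aubert. A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. *SIAM J. Optim.* 27 (2017).

[3] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.* 183 (2019).

[4] M. Essafri, L. Calatroni, E. Soubies. Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms. arXiv:2402.06483.

[5] J. Chirinos-Rodríguez, C. Févotte, E. Soubies. Optimization landscape of $\ell_0$-Bregman relaxations. arXiv:2511.12157.

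[6] M. Essafri, L. Calatroni, E. Soubies. Relax and follow: L0-path computation with L0-Bregman relaxations. arXiv:2606.02176.

[7] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer (1998).

[8] J.-P. Chancelier, M. De Lara. Hidden convexity in the $\ell_0$ pseudonorm. *J. Convex Anal.* 28 (2021).

[9] F. García-Castaño, M. Á. Melguizo-Padial. Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization. arXiv:2607.13495.

[10] E. Laude, P. Patrinos. Anisotropic proximal gradient. arXiv:2210.15531.

[11] F. Léger, P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917.

[12] X.-N. Ma, N. S. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177 (2005).

[13] N. S. Trudinger, X.-J. Wang. On the second boundary value problem for Monge–Ampère type equations and optimal transportation. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 8 (2009).

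[14] G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Math.* 202 (2009).

[15] Y.-H. Kim, R. J. McCann. Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.* 12 (2010).

[16] C. Villani. *Optimal Transport: Old and New*. Springer (2009).

[17] Y.-H. Kim, R. J. McCann. Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *J. Reine Angew. Math.* 664 (2012).

[18] F. Léger, G. Todeschi, F.-X. Vialard. Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures. Preprint (2024).

[19] H. Ishii. Perron's method for Hamilton–Jacobi equations. *Duke Math. J.* 55 (1987).

[20] A. M. Oberman. The convex envelope is the solution of a nonlinear obstacle problem. *Proc. Amer. Math. Soc.* 135 (2007).

[21] A. M. Oberman, Y. Ruan. A partial differential equation for the rank one convex envelope. *Arch. Ration. Mech. Anal.* 224 (2017).

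[22] L. A. Shepp, Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging* 1 (1982).

[23] OpenAI. Global support and convex injectivity domains under weak MTW. Preprint, github.com/openai/math (2026).
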